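# Density estimation from real and artificial data: two proofs by counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $Y=m(X)$ has a density $f$, and that we observe $n$ independent copies of $(X,Y)$ and $N$ further independent copies of $X$. A regression estimate turns the latter into artificial values of $Y$. For the naive kernel, Felber, Kohler and Krzyżak (2015) proved two main results. The first bounds the expected $L_1$ error of the kernel estimate based on the artificial values when $f$ is Hölder continuous with compact support. The second is an oracle inequality, valid for every $f$, for a data-driven convex combination of the kernel estimates based on real and on artificial values. We give short self-contained proofs of both. The first result follows from one pointwise inequality, which counts the observations that leave a window. For the second we show that the subset which a Yatracos set picks out of a sample is determined by eight integers, so that neither the Vapnik-Chervonenkis dimension nor Sauer's lemma is needed.

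*AMS classification:* Primary 62G07; secondary 62G20.

*Key words and phrases:* Density estimation, $L_1$ error, artificial data, adaptation, Chow parameters.

## 1 Introduction

Consider independent, identically distributed random vectors $X,X_1,X_2,\dots$ in $\mathbb R^d$ and a measurable function $m:\mathbb R^d\to\mathbb R$. Put $Y=m(X)$ and $Y_i=m(X_i)$, and suppose that $Y$ has a density $f$. This density is to be recovered from
$$(X_1,Y_1),\dots,(X_n,Y_n),\ X_{n+1},\dots,X_{n+N}.$$
Such data arise when inputs are cheap to observe and $m$ is costly to evaluate.

Devroye, Felber and Kohler (2013) replaced the missing outputs $Y_{n+i}$ by $\hat Y_i=m_n(X_{n+i})$, where $m_n$ is a regression estimate computed from the $n$ complete pairs. They proved consistency of a convex combination of the kernel estimates built from the real and the artificial outputs. For the naive kernel, Felber, Kohler and Krzyżak (2015) added a rate of convergence for compactly supported Hölder densities (their Theorem 1) and an oracle inequality for a data-driven choice of the bandwidths and the weight (their Theorem 4). Related rates for surrogate models are given in Bott, Felber and Kohler (2015), Kohler and Krzyżak (2021) and Kersting and Kohler (2020). Theorem 1 of the last paper allows more general kernels, but measures the error of $m_n$ by its root mean square instead of the truncated mean used below.

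In this paper we simplify the proofs of both main theorems of Felber, Kohler and Krzyżak (2015).

Their proof of the rate conditions on the real data and bounds an integrated conditional variance. It then splits the conditional bias in two and estimates the $L_1$ distance between translated kernels. We use only that a window contains at least as many artificial outputs as true ones, less those which have left it. This gives a single pointwise inequality whose stochastic part is a binomial variable. No conditioning and no integrated $L_2$ bound are required, and the factor 2 in front of the regression error drops to the best possible value 1. Comparison with the unobserved true values is a familiar device for perturbed samples (cf., e.g., Bott, Devroye and Kohler (2013) and the papers on surrogate models above), and we do not claim it as new. The saving over its usual form is that a one-sided count covers both the kernel translation lemma and the separate risk bound for the ordinary kernel estimate.

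The larger simplification concerns the oracle inequality, where the difficulty is to bound a shatter coefficient. Felber, Kohler and Krzyżak (2015) adapt Lemma 11.1 of Devroye and Lugosi (2001): they reduce the problem to halfspaces, and then apply Sauer's lemma and the bound on the Vapnik-Chervonenkis dimension of a linear class. We show directly that two sums of integer vectors determine the subset picked out. Monotonicity in the bandwidth, which handles the first sum, already underlies the counting in Devroye and Lugosi (1997, 2001). The argument for the second sum is the one by which Chow (1961) characterized Boolean threshold functions. We are not aware of an earlier use of it for Yatracos classes. The remaining two steps are standard and are written out for completeness. They are symmetrization (Vapnik and Chervonenkis (1971)) and the minimum distance inequality (Yatracos (1985)), cf. Theorems 3.1 and 10.1 in Devroye and Lugosi (2001).

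Sections 2 and 3 state the two results, and Section 4 proves them. Throughout, $K=\frac12\cdot 1_{[-1,1]}$ is the naive kernel, $\lambda$ is Lebesgue measure, $a_+=\max\{a,0\}$, and all estimates are assumed to be measurable.

## 2 The rate of convergence for artificial data

For a bandwidth $h_N>0$ and an arbitrary regression estimate $m_n$ based on $(X_1,Y_1),\dots,(X_n,Y_n)$, let
$$g_N(y)=\frac1{Nh_N}\sum_{i=1}^N K\left(\frac{y-m_n(X_{n+i})}{h_N}\right).$$

**Theorem 1** *Suppose that*

*(i) $f$ vanishes outside a compact set $B\subset\mathbb R$,*

*(ii) $|f(x)-f(z)|\le C|x-z|^r$ for all $x,z\in\mathbb R$, where $C>0$ and $r\in(0,1]$.*

*Then, with $c_1=\lambda(B)\sqrt{2\|f\|_\infty}$ and $c_2=2C\lambda(B)$,*
$$\mathbf E\int|g_N(y)-f(y)|\,dy\le\frac{c_1}{\sqrt{Nh_N}}+c_2h_N^r+\frac{\mathbf E\min\{|m_n(X)-m(X)|,\,2h_N\}}{h_N}.$$

This is Theorem 1 of Felber, Kohler and Krzyżak (2015) with the last term halved. The constants are uniform over the class defined by (i) and (ii), since $1\ge\int_y^{y+1}f\ge f(y)-C$ gives $\|f\|_\infty\le1+C$.

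In particular, suppose that $\mathbf E|m_n(X)-m(X)|\le\delta$ for some $\delta>0$. For $h_N=\delta^{1/(r+1)}$ and $N\ge\delta^{-(2r+1)/(r+1)}$, the expected $L_1$ error is then at most $(c_1+c_2+1)\,\delta^{r/(r+1)}$.

**Remark 1.** The coefficient 1 of the last term cannot be lowered. If $m_n\equiv2+\max B$ and $h_N\le1$, then the left-hand side and the last term both equal 2. The other two terms tend to zero as $h_N\to0$ and $Nh_N\to\infty$.

## 3 Choosing the parameters from the data

Let $l=\lfloor n/2\rfloor$ and $k=n-l$. The first $l$ outputs are held out, and $\mu_l$ denotes their empirical measure. Let $m_k$ be any regression estimate computed from the other $k$ pairs. For $\theta=(h_1,h_2,w)\in\Theta=(0,\infty)^2\times[0,1]$ define
$$f_\theta(y)=\frac{w}{kh_1}\sum_{i=l+1}^nK\left(\frac{y-Y_i}{h_1}\right)+\frac{1-w}{Nh_2}\sum_{i=1}^NK\left(\frac{y-m_k(X_{n+i})}{h_2}\right).$$
Each $f_\theta$ is a density. (The corresponding display in Felber, Kohler and Krzyżak (2015) has $n$ in place of $k$ in the first denominator. We read this as a misprint, because the selection theorem applied there requires $\int f_\theta=1$.)

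The Yatracos class and the selection criterion are
$$\mathcal A=\big\{\{y:f_\theta(y)>f_{\theta'}(y)\}:\theta,\theta'\in\Theta\big\},\qquad\Delta_\theta=\sup_{A\in\mathcal A}\left|\int_Af_\theta-\mu_l(A)\right|.$$
The data-driven estimate is $f_{\hat\theta}$, where $\hat\theta\in\Theta$ satisfies $\Delta_{\hat\theta}\le\inf_\theta\Delta_\theta+1/n$.

**Theorem 2** *For every density $f$, all $n\ge3$ and all $N\ge1$,*
$$\mathbf E\int|f_{\hat\theta}-f|\le3\,\mathbf E\inf_{\theta\in\Theta}\int|f_\theta-f|+4\sqrt{\frac{48\log n+16\log N}{n-1}}+\frac2n.$$

This implies Theorem 4 of Felber, Kohler and Krzyżak (2015), whose remainder has the same form with larger constants.

## 4 Proofs

Both proofs use Scheffé's identity: any two densities $f$ and $g$ satisfy
$$\int|f-g|=2\int(f-g)_+=2\sup_{A\text{ Borel}}\left|\int_A(f-g)\right|,\tag{1}$$
because the positive and negative parts of $f-g$ have equal integrals.

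### 4.1 Proof of Theorem 1

Write $h=h_N$, $\hat Y=m_n(X)$ and $I_y=[y-h,y+h]$. Fix $y$, put $p=\mathbf P\{Y\in I_y\}$, and count the true outputs in the window and those among them which leave it:
$$S=\#\{i\le N:Y_{n+i}\in I_y\},\qquad L=\#\{i\le N:Y_{n+i}\in I_y,\ \hat Y_i\notin I_y\}.$$
Then $g_N(y)\ge(S-L)/(2Nh)$. Averaging (ii) over $I_y$ gives $f(y)\le p/(2h)+Ch^r$. Hence
$$(f(y)-g_N(y))_+\le\frac{|Np-S|}{2Nh}+Ch^r+\frac L{2Nh}.$$
Since $S$ is binomial with parameters $N$ and $p$, we have $\mathbf E|Np-S|\le\sqrt{Np}\le\sqrt{2Nh\|f\|_\infty}$. Each pair $(Y_{n+i},\hat Y_i)$ is distributed as $(Y,\hat Y)$. Therefore
$$\mathbf E(f(y)-g_N(y))_+\le\sqrt{\frac{\|f\|_\infty}{2Nh}}+Ch^r+\frac{\mathbf P\{y\in I_Y\setminus I_{\hat Y}\}}{2h}.\tag{2}$$
By (1) and (i), the expected $L_1$ error is twice the integral over $B$ of the left-hand side. The set $I_Y\setminus I_{\hat Y}$ has length $\min\{|\hat Y-Y|,2h\}$. So integrating (2) over $B$ and applying Fubini's theorem proves the theorem. $\square$

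**Remark 2.** One may also take $c_1=\sqrt{2\lambda(B)}$. To see this, keep $p=p(y)$ until the integration. Since $\int p=2h$, the Cauchy-Schwarz inequality gives $\int_B\sqrt p\le\sqrt{2h\lambda(B)}$.

### 4.2 Proof of Theorem 2

We condition on $X_{l+1},\dots,X_{n+N}$. The functions $f_\theta$ and the class $\mathcal A$ are then fixed, while $Y_1,\dots,Y_l$ remain independent with density $f$. Suprema and infima below are taken of jointly Borel functions over $\Theta$ or $\Theta^2$, so they are measurable on the completed probability space.

*In the first step* we show that, for any $y_1,\dots,y_q\in\mathbb R$,
$$\#\big\{\{j:y_j\in A\}:A\in\mathcal A\big\}\le(qk+1)^4(qN+1)^4.\tag{3}$$
Let $a_j(h)$ be the number of the $k$ real outputs $Y_{l+1},\dots,Y_n$ within distance $h$ of $y_j$. Let $b_j(h)$ be the corresponding number for the $N$ artificial outputs $m_k(X_{n+i})$. Given $\theta=(h_1,h_2,w)$ and $\theta'=(h_1',h_2',w')$, put
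$$z_j=\big(a_j(h_1),\,b_j(h_2),\,a_j(h_1'),\,b_j(h_2')\big).$$
Then $f_\theta(y_j)-f_{\theta'}(y_j)=\langle c,z_j\rangle$ for a vector $c\in\mathbb R^4$ which does not depend on $j$. The subset picked out is thus $J=\{j:\langle c,z_j\rangle>0\}$. Each of the two integer vectors
$$\sum_{j=1}^qz_j\qquad\text{and}\qquad\sum_{j\in J}z_j$$
has at most $(qk+1)^2(qN+1)^2$ possible values. So (3) follows if together they determine $J$.

Suppose that another pair of parameters, with vectors $\tilde z_j$ and subset $\tilde J$, gives the same two sums. The functions $a_j$ and $b_j$ are nondecreasing. In any fixed coordinate, the differences $z_j-\tilde z_j$ $(j=1,\dots,q)$ are therefore all nonnegative or all nonpositive. They add up to zero, so $z_j=\tilde z_j$ for every $j$. Equality of the second sums now gives
$$\sum_{j\in J\setminus\tilde J}\langle c,z_j\rangle=\sum_{j\in\tilde J\setminus J}\langle c,z_j\rangle.$$
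Every term on the left is positive, and no term on the right is. Hence $J\subseteq\tilde J$, and by symmetry $J=\tilde J$. This proves (3).

*In the second step* we bound $\Delta=\sup_{A\in\mathcal A}|\mu_l(A)-\int_Af|$. Take an independent copy $Y_1',\dots,Y_l'$ of the held-out sample and independent uniform signs $\sigma_1,\dots,\sigma_l$. By Jensen's inequality, and because $Y_j$ and $Y_j'$ may be interchanged,
$$l\cdot\mathbf E\Delta\le\mathbf E\sup_{A\in\mathcal A}\left|\sum_{j=1}^l\sigma_j\big(1_A(Y_j)-1_A(Y_j')\big)\right|.$$
Fix both samples. The supremum is then a maximum of sums $T=\sum_j\sigma_jv_j$ with $|v_j|\le1$. Counting both signs and using (3) with $q=2l$, we find for $n\ge3$ that there are at most
$$2(2lk+1)^4(2lN+1)^4\le2\left(\tfrac{11}{18}n^2\cdot\tfrac43nN\right)^4\le n^{12}N^4=:M$$
such sums. Each satisfies $\mathbf Ee^{tT}\le(\cosh t)^l\le e^{lt^2/2}$ for $t>0$, so Jensen's inequality gives $e^{t\,\mathbf E\max T}\le Me^{lt^2/2}$. The choice $t=\sqrt{2\log(M)/l}$ yields $\mathbf E\max T\le\sqrt{2l\log M}$. As $l\ge(n-1)/2$, we obtain
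$$\mathbf E\Delta\le\sqrt{\frac{2\log M}l}\le\sqrt{\frac{48\log n+16\log N}{n-1}}.\tag{4}$$

*In the last step* we fix $\theta\in\Theta$ and let $A=\{f_{\hat\theta}>f_\theta\}\in\mathcal A$. By (1) and the definition of $\hat\theta$,
$$\int|f_{\hat\theta}-f_\theta|=2\int_A(f_{\hat\theta}-f_\theta)\le2(\Delta_{\hat\theta}+\Delta_\theta)\le4\Delta_\theta+\frac2n.$$
By (1) again, $\Delta_\theta\le\frac12\int|f_\theta-f|+\Delta$. The triangle inequality now gives
$$\int|f_{\hat\theta}-f|\le3\int|f_\theta-f|+4\Delta+\frac2n.$$
Take the infimum over $\theta$, then take expectations and insert (4). $\square$
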